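# Learning Coverage Functions from Random Sets: Provable Spectral Methods via Clique Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman and Kothari (COLT, 2014) showed that coverage functions on $n$ items can be learned in polynomial time from uniformly random sets. Applications usually call for one of two broader families of example distributions:

(i) product distributions, in which items may be arbitrarily rare, and

(ii) symmetric distributions, such as uniformly random sets of a given size.

For both families, the best known running time for accuracy $\epsilon$ is $n^{O(\log(1/\epsilon))}$. We give algorithms that run in time $\mathrm{poly}(n,1/\epsilon)$, even when the labels carry zero-mean noise.

We view each example as a sampled edge of a weighted uniform hypergraph, and repeatedly apply the sampled clique expansion that Ghoshdastidar and Dukkipati (JMLR, 2017) analysed for hypergraph partitioning. For a known product distribution, $\widetilde O(n/\epsilon^4+1/\epsilon^8)$ examples suffice, and the first term is necessary for noisy labels. As consequences, we obtain polynomial-time algorithms over both families for multiplicative approximation of coverage functions, and for learning arbitrary random utility models from choices on random slates of any size.

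## 1. Introduction

Many prediction tasks ask for the value of a set of items. Coverage functions, which measure the total weight of the elements that the items cover, are a standard model for such values. They describe bidders in combinatorial auctions (Badanidiyuru et al., 2012) and the spread of influence from a seed set in a network (Kempe et al., 2003; Du et al., 2014). They also govern discrete choice, since the probability that an item loses is a coverage function of its competitors. In these settings the covered elements are hidden, and a learner sees only sets and their values.

Balcan and Harvey (2011) initiated the study of learning submodular functions from random examples. Coverage functions have approximations of polynomial size (Badanidiyuru et al., 2012), so for this subclass the difficulty is computational. Feldman and Kothari (2014) gave a fully polynomial algorithm for the uniform distribution on all $2^n$ sets. They also showed that learning under arbitrary distributions is at least as hard as learning disjoint DNF formulas. For product and symmetric distributions, they obtained time $n^{O(\log(1/\epsilon))}$ by polynomial regression. To our knowledge, it has remained open whether polynomial time is possible for either family. The gap matters because a typical seed set or slate holds a small fraction of the items, whereas a uniformly random set holds half of them.

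We close this gap with an idea from hypergraph partitioning. Ghoshdastidar and Dukkipati (2017) sample edges of a weighted $m$-uniform hypergraph, replace each by a weighted clique, and take the dominant eigenvectors of the resulting graph. The graph is a sum of independent $n\times n$ matrices. Hence $n\,\mathrm{polylog}(n)$ edges can reveal a planted partition, although the adjacency tensor has $n^m$ entries. Their analysis needs a planted model with an eigen gap. A coverage function offers neither, but we show that its positivity can replace both.

### 1.1 Contributions in this Paper

The first contribution concerns product distributions. Section 3 presents an algorithm that alternates clique expansion with the merging of tensor modes. Theorem 2 shows that its mean squared error from $N$ examples is
$$O\left(\sqrt{\frac{n\ln n}{N}}+\frac{(\ln N)^2}{N^{1/4}}\right).$$
The bound depends neither on the item probabilities nor on the number of covered elements. Proposition 3 shows that it is minimax optimal for noisy labels, up to logarithmic factors, when $n\le N\le n^2$.

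The second contribution is a fully polynomial algorithm for every symmetric distribution (Theorem 8). Fixing the size of the sets destroys the positivity on which the first result rests. Section 5 restores it by subsampling and reweighting the examples.

Finally, Section 6 extends the multiplicative guarantee of Feldman and Kothari (2014) from the uniform distribution to both families. It also shows that every random utility model can be learned in polynomial time, on average over slates from either family.

The results have three limitations. Our hypotheses are not themselves coverage functions. The label noise must have zero mean, whereas the $n^{O(\log(1/\epsilon))}$ algorithm is agnostic. The polynomial in Theorem 8 has very large degree.

The sections reduce each theorem to a few lemmas. The remaining proofs are in the appendix.

### 1.2 Notations

We write $[n]=\{1,\ldots,n\}$ with $n\ge2$, and $\mathbb 1\{\cdot\}$ for an indicator. For functions on a probability space, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\lambda_i$ is the $i$th largest eigenvalue. A *feature map* is a vector-valued function $\phi$ with $\mathsf E\phi=0$ and $\mathsf E\phi\phi^T=I$.

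Constants in $O(\cdot)$ are absolute, and $\widetilde O(\cdot)$ also hides logarithms. Running time is the expected number of real operations, with eigendecomposition counted at cubic cost.

## 2. Formal Description of the Problems

A coverage function has the form $c(S)=\sum_{T\ne\emptyset}w_T\mathbb 1\{S\cap T\neq\emptyset\}$ for $S\subseteq[n]$. Here $w_T\ge0$ is the weight of the elements covered by exactly the items in $T$. It is convenient to work with the uncovered weight. Let $\chi_T(S)=\mathbb 1\{S\cap T=\emptyset\}$, and let $\mathcal F_n$ be the class of functions
$$f=\sum_{T\subseteq[n]}\rho_T\chi_T,\qquad \rho_T\ge0,\quad \sum_T\rho_T\le1. \tag{1}$$
If $c([n])\le1$, then $1-c\in\mathcal F_n$. The number of non-zero terms is unrestricted.

The learner receives independent examples $(S,y)$, where $S\sim\mu$, $y\in[0,1]$ and $\mathsf E[y\mid S]=f(S)$. This includes exact labels and Bernoulli labels. It must return an efficiently computable $h$ with small error
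$$\mathsf{Err}(f,h)=\mathsf E_{S\sim\mu}\big(f(S)-h(S)\big)^2 .$$
An error of $\epsilon^2$ implies $\ell_1$-error at most $\epsilon$, which is the criterion of Feldman and Kothari (2014).

The *product distribution* $\mu_p$ includes each item $i$ independently with probability $p_i$. A distribution is *symmetric* if $\mu(S)$ depends only on $|S|$.

### 2.1 A Look at Related Approaches

Under the uniform distribution, $\chi_T$ has Fourier $\ell_1$-norm one, and $f$ is close to a function of few items. The algorithm of Feldman and Kothari (2014) relies on this structure. Both properties fail for rare items. If $p_i=p$ for all $i$, the norm is $(1-p+\sqrt{p(1-p)})^{|T|}$, which is $e^{\Theta(\sqrt n)}$ for $p=1/n$ and $|T|=n/2$. The general result for submodular functions under product distributions takes time $n^{O(1/\epsilon^2)}$ (Cheraghchi et al., 2012).

The closest techniques come from latent variable models. Diakonikolas et al. (2020) use a second moment matrix to reduce the dimension of positive combinations of ReLUs. Liu and Li (2022) and Diakonikolas and Kane (2024) estimate positive combinations of high tensor powers by growing a low-dimensional subspace one mode at a time. The recursive compression below is their idea, arranged on a binary tree as in the hierarchical SVD of Grasedyck (2010). Yu and Xi (2022) collapse a tensor to matrices for low-rank completion. We control heavy tails by spectral truncation, following Minsker (2018).

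The general bound of Diakonikolas and Kane (2024) grows polynomially with the number of components and exponentially with the order. Ours is free of the former and polylogarithmic in the latter. The other new ingredients are the passage from random sets to hypergraph edges, the use of the full clique to reach the optimal rate, and the treatment of sets of fixed size.

## 3. Repeated Clique Expansion (RCE)

We first describe an estimation problem for hypergraphs, to which both learning problems will be reduced. Let $(\mathcal X,\nu)$ be a finite probability space of vertices, and let $m=2^L\ge2$. Consider the edge weights
$$F(x_1,\ldots,x_m)=\sum_T\rho_T\prod_{a=1}^m z_T(x_a),\qquad z_T:\mathcal X\to\{0,1\}, \tag{2}$$
with $\rho$ as in (1). A *sampled edge* is a pair $(X,y)$ with $X\sim\nu^m$, $y\in[0,1]$ and $\mathsf E[y\mid X]=F(X)$. The task is to estimate $F$.

### 3.1 RCE Approach and Algorithm

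The algorithm expands each sampled edge into a clique and keeps the dominant eigenvectors of the resulting graph. It then treats pairs of vertices as single vertices, which halves the order of the hypergraph, and repeats. Since the vertex sets can be exponentially large, each graph is represented in a basis of features.

> **Algorithm RCE**
>
> **Input:** $N\ge\max\{4,m\}$ sampled edges, and a feature map $\phi$ on $\mathcal X$.
>
> 1. Set $r=\lceil N^{1/4}\rceil$. Form batch $0$ with $\lfloor N/2\rfloor$ edges, and batches $1,\ldots,L$ with $\lfloor N/(2L)\rfloor$ edges each.
> 2. For $\ell=0,\ldots,L-1$, do Steps 3–6. Here $s=m/2^\ell$, $d$ is the current dimension of $\phi$, and $N'$ is the size of batch $\ell$.
> 3. Cut each edge of batch $\ell$ into blocks $B_1,\ldots,B_s$ of $2^\ell$ consecutive vertices, and compute $Y=\frac{y}{s-1}\sum_{a\ne a'}\phi(B_a)\phi(B_{a'})^T$.
> 4. Clip the eigenvalues of each $Y$ to $[-\omega,\omega]$, where $\omega^2=2(d+1)N'/\ln(2d)$. Let $\widehat A$ be the average of the clipped matrices.
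> 5. Let the columns of $W$ be orthonormal eigenvectors for the $\min\{r-1,d\}$ largest eigenvalues of $\widehat A$. Set $\psi=(1,W^T\phi)$.
> 6. Replace $\phi$ by the map that sends a pair of blocks $(B,B')$ to $\psi(B)\otimes\psi(B')$, with the constant entry removed.
> 7. After the loop, set $\Psi=(1,\phi)$, and let $\widehat\beta$ be the average of $y\Psi(X)$ over batch $L$.
>
> **Output:** $\widehat F=\widehat\beta^T\Psi$, and the span $V$ of the entries of the last $\psi$.

Blocks are independent, so Step 6 again yields a feature map. Note that $\dim V\le r$ and $\widehat F\in V\otimes V$. After the first level, all matrices have dimension below $r^2$. The features of an edge are computed along a binary tree with $m$ leaves. Hence the running time is polynomial in $N$ and in the dimension and evaluation time of the initial $\phi$.

## 4. Consistency of Algorithm RCE under Product Distributions

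We now turn examples from $\mu_p$ into sampled edges. Items with $p_i\in\{0,1\}$ are deterministic, and removing them leaves a function of the form (1). If no item remains, we simply average the labels. So assume $0<p_i<1$ for all $i$.

Let $m$ be the power of two in $[N^{1/4},2N^{1/4})$, and define $q_i$ by $(1-q_i)^m=1-p_i$. Given $S$, draw for each $i\in S$ a *pattern* of $m$ independent $\mathrm{Bernoulli}(q_i)$ bits, conditioned on not all being zero. Let $X_a$ be the set of items of $S$ whose $a$th bit is one. Then $X_1,\ldots,X_m$ are independent with law $\nu=\mu_q$, their union is $S$, and
$$f(S)=\sum_T\rho_T\prod_{a=1}^m\chi_T(X_a).$$
Thus $(X,y)$ is a sampled edge for (2), with $\mathcal X=2^{[n]}$ and $z_T=\chi_T$. We run RCE with the $n$ features
$$\phi_i(x)=\frac{\mathbb 1\{i\in x\}-q_i}{\sqrt{q_i(1-q_i)}}. \tag{3}$$
To define the hypothesis, draw one further pattern for every item and fix it. Let $h(S)$ be the value of $\widehat F$ on the resulting split of $S$, clipped to $[0,1]$.

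The first lemma describes the expected clique expansion for any model of the form (2). For a block $B$, let $z_T(B)$ be the product of $z_T$ over its vertices.

**Lemma 1.** *Fix a level and condition on the earlier batches. Let $\tau_T=\mathsf Ez_T(B)$ and $u_T=\mathsf E[z_T(B)\phi(B)]$. Then*
$$A:=\mathsf EY=s\sum_T\rho_T\tau_T^{s-2}u_Tu_T^T$$
*is positive semidefinite and has trace at most one.*

So $A$ has few large eigenvalues, and its terms cannot cancel each other. These two facts lead to the main result.

**Theorem 2.** *For every $p\in[0,1]^n$, $f\in\mathcal F_n$ and $N\ge4$, the above learner runs in time $\mathrm{poly}(n,N)$ and satisfies*
$$\mathsf E\,\mathsf{Err}(f,h)=O\left(\sqrt{\frac{n\ln n}{N}}+\frac{(\ln N)^2}{N^{1/4}}\right). \tag{4}$$
*If $p$ is unknown, the same bound holds with $nN^2$ additional unlabelled sets.*

In particular, $N=\widetilde O(n/\epsilon^4+1/\epsilon^8)$ gives expected error $\epsilon^2$. The total cost is $\mathrm{poly}(n,1/\epsilon)$ whether or not $p$ is known.

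### 4.1 A Special Case

The first term of (4) is unavoidable even when a typical set has about one item.

**Proposition 3.** *Let $n\le N\le n^3/500$. There is a product distribution with $\sum_ip_i=1$ such that every learner that knows $p$ and receives $N$ examples with Bernoulli labels has*
$$\mathsf E\,\mathsf{Err}(f,h)\ge2^{-14}\sqrt{n/N}$$
*for some $f\in\mathcal F_n$ for which $1-f$ is a coverage function.*

For $n\le N\le n^2$ and $n\ge500$, this matches (4) up to logarithmic factors. In this range, unlimited computation would not improve the worst-case rate beyond such factors.

### 4.2 Proof of Theorem 2

The proof has three parts: (i) bounding the loss from discarded eigenvectors, (ii) concentration of the sampled clique expansion, and (iii) showing that the features (3) are rich enough.

The first part rests on the following inequality. It bounds a loss in the full tensor by a single eigenvalue, rather than by a sum of eigenvalues.

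**Lemma 4.** *Let $P,Q$ be orthogonal projections on a finite-dimensional inner product space, with $\mathrm{range}(P)\subseteq\mathrm{range}(Q)$. Let $G=\sum_T\rho_Tz_T^{\otimes s}$ for vectors $z_T$ and weights as in (1). Then*
$$\|Q^{\otimes s}G\|^2-\|P^{\otimes s}G\|^2\le s\max_g\sum_T\rho_T\|z_T\|^{2(s-1)}\langle g,z_T\rangle^2,$$
*where $g$ ranges over the unit ball of $\mathrm{range}(Q-P)$.*

The next bound does not depend on $s$, because Step 3 uses every pair of blocks in an edge.

**Lemma 5.** *At each level, conditionally on the earlier batches,*
$$\mathsf E\|\widehat A-A\|_2\le4\sqrt{(d+1)\ln(2d)/N'}.$$

Together these give a guarantee for any hypergraph of the form (2). Let $Q_0$ be the projection of $L^2(\nu)$ onto the span of the constant function and the initial features.

**Lemma 6.** *If the initial feature map has dimension at most $n$, then*
$$\mathsf E\|F-\widehat F\|^2\le\|F-Q_0^{\otimes m}F\|^2+O\left(\sqrt{\frac{n\ln n}{N}}+\frac{(\ln N)^2}{N^{1/4}}\right).$$

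The last lemma explains why we split a set into many pieces. On a thin piece, $\chi_T$ is nearly affine unless it is almost always zero on the whole set.

**Lemma 7.** *For $z_T=\chi_T$ and the features (3), $\|F-Q_0^{\otimes m}F\|^2\le1/m$.*

The split of a fresh set by the fixed patterns has law $\nu^m$ and is independent of $\widehat F$. Clipping cannot increase the error, so $\mathsf E\,\mathsf{Err}(f,h)\le\mathsf E\|F-\widehat F\|^2$. Lemmas 6 and 7 now give (4).

Suppose $p$ is unknown. Take $M=nN^2$ unlabelled sets, let $n_i$ of them contain $i$, and run the learner with $\widehat p_i=(n_i+1)/(M+2)$. We use the elementary bound
$$\mathsf E\frac1{1+\mathrm{Bin}(M,p)}\le\frac1{(M+1)p}. \tag{5}$$
Bounding the KL divergence in each coordinate by the $\chi^2$-divergence gives
$$\mathsf E\,\mathrm{KL}(\mu_p\|\mu_{\widehat p})\le\sum_i\mathsf E\left[\frac{p_i^2}{\widehat p_i}+\frac{(1-p_i)^2}{1-\widehat p_i}-1\right]\le\frac n{M+1}.$$
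Given $\widehat p$, the expected error is the mean of a $[0,1]$-valued function of $N$ examples and one test set. It would obey (4) if these sets came from $\mu_{\widehat p}$, with exact labels outside the support of $\mu_p$. By Pinsker's inequality, drawing them from $\mu_p$ adds at most $\sqrt{(N+1)n/(2M)}\le N^{-1/2}$ in expectation. This proves Theorem 2. ∎

## 5. Sampling Techniques for Symmetric Distributions

A uniformly random $k$-set is not in general a union of independent pieces, so Lemma 1 does not apply to it directly. We instead subsample each example and reweight its label. This produces sampled edges of a *different* hypergraph of the form (2). The space $V$ learned from that hypergraph then supplies features for a linear regression on the original examples.

**Theorem 8.** *There is a learner that, for every symmetric distribution, every $f\in\mathcal F_n$ and every $\epsilon\in(0,1)$, uses $\mathrm{poly}(n,1/\epsilon)$ examples and time, and achieves $\mathsf E\,\mathsf{Err}(f,h)\le\epsilon^2$.*

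### 5.1 Proof of Theorem 8

We use the following result (Györfi et al., 2002, Theorem 11.3). Take $M$ independent examples with labels in $[0,1]$ and regression function $f$. Fit least squares over a linear space $\mathcal W$ of dimension $D$, and truncate the fit to $[-1,1]$. The expected squared error is at most
$$O\left(\frac{D(1+\ln M)}{M}\right)+8\inf_{g\in\mathcal W}\|f-g\|^2. \tag{6}$$

It suffices to achieve expected error $O(\xi)$ in time $\mathrm{poly}(n,1/\xi)$ for uniformly random $k$-sets, for any $k$ and $\xi\in(0,1)$. Indeed, a symmetric distribution is a mixture of these distributions. The sizes of probability below $\xi/(n+1)$ contribute at most $\xi$ to the error. Each other size receives enough examples, except with probability $\xi$, from a polynomially larger sample.

Let $N=\lceil(n/\xi)^{80}\rceil$ and $C_0=10^6$. If $\binom nk\le N^{C_0}$, apply (6) to the space of all functions on $k$-sets. We may therefore assume $\binom nk>N^{C_0}$, which implies $C_0<k<n$. Set
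$$\kappa=\ln\frac n{n-k},\qquad b=2^{12},\qquad\theta=\frac{32}{b}=\frac1{128},\qquad j^*=n(1-e^{-\theta\kappa})\le k .$$
Note that $k\le n\kappa\le n\ln n$. Let $m$ be the power of two in $[4n\kappa/b,\,8n\kappa/b)$, so that $4\le m\le N$. Define
$$\gamma_j(t)=\binom{n-j}{t}\Big/\binom nt,$$
the probability that a random $j$-set misses a given $t$-set. Let $t_0$ be the largest $t$ with $\gamma_k(t)\ge N^{-2}$.

The vertex set is $\mathcal X=[n]\cup\{\bot\}$, with $\nu(i)=\alpha/n$ for each item and the remaining mass on the blank symbol $\bot$. For a tuple $x$, let $J(x)$ be its set of items, and write $\chi_T(x)=\chi_T(J(x))$.

**Lemma 9.** *One can compute $\alpha\in(0,1]$ in polynomial time such that the following hold.*

1. *For $x\sim\nu^{bm/2}$, $\mathsf P(|J(x)|=k)\ge1/(20n^4)$.*
2. *For $x\sim\nu^m$, $\mathsf P(|J(x)|>j^*)\le N^{-2}$.*
3. *For every integer $0\le j\le j^*$, $\gamma_j(t_0)\ge N^{-2\theta}$.*

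We convert an example $(S,y)$ into an edge as follows. Draw a tuple from $\nu^m$, and let $j$ be its number of distinct items.

- If $j\le k$, rename these items by a uniformly random injection into $S$, and attach a Bernoulli label with mean $y\gamma_j(t_0)$.
- If $j>k$, keep the tuple and attach the label $0$.

The factor $\gamma_j(t_0)$ has the effect of enlarging every $T$ to size $t_0$. For $|T|\le t_0$, let $T'$ be a uniformly random superset of $T$ of size $t_0$, and define
$$F'(x)=\sum_{|T|\le t_0}\rho_T\,\gamma_k(|T|)\,\mathsf E_{T'}\chi_{T'}(x),\qquad x\in\mathcal X^m .$$
This is of the form (2).

**Lemma 10.** *A converted example is within total variation distance $2N^{-2}$ of a sampled edge of $F'$ with a Bernoulli label.*

Run RCE on $N$ converted examples, with initial features that span all mean-zero functions on $\mathcal X$. Then $Q_0=I$. Let $P$ be the projection onto the output space $V\subseteq L^2(\nu^{m/2})$, and put $\eta=\|F'-(P\otimes P)F'\|$. Since $\eta\le\min\{1,\|F'-\widehat F\|\}$, Lemmas 6 and 10 give
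$$\mathsf E\eta=O(N^{-1/10}). \tag{7}$$

Let $V'$ be spanned by the functions $v(x)\mathbb 1\{|J(x)|=j\}$ with $v\in V$ and $0\le j\le n$. The next lemma undoes the enlargement of the sets $T$.

**Lemma 11.** *Let $x\sim\nu^{bm/2}$ be conditioned on $|J(x)|=k$. Some $g\in(V')^{\otimes b}$ satisfies*
$$\mathsf E_x\big(f(J(x))-g(x)\big)^2=O\left(\xi+n^4N^{-2}+\frac{n^5N^{4\theta}\eta}{\xi}\right).$$

We have $\frac1{10}-4\theta>\frac1{16}$ and $N^{-1/16}\le(\xi/n)^5$. So by (7), the right side has expectation $O(\xi)$.

A uniformly random $k$-set $S$ can be lifted to a tuple with the law in Lemma 11. Draw from $\nu^{bm/2}$ until there are exactly $k$ distinct items, and rename them by a random bijection onto $S$. This takes polynomial time by Lemma 9(1).

The space $(V')^{\otimes b}$ has an explicit spanning set of polynomial size $((n+1)r)^b$. Hence (6), applied to polynomially many fresh lifted examples, gives expected error $O(\xi)$. To obtain a deterministic hypothesis, fix one accepted tuple and one random ordering of its items, and match them to the items of $S$ in increasing order. This leaves the expected error unchanged and proves Theorem 8. ∎

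## 6. Applications

### 6.1 Multiplicative Approximation

The PMAC model of Balcan and Harvey (2011) asks for a small relative error on most sets. Feldman and Kothari (2014) proved the following for the uniform distribution.

**Corollary 12.** *Let $c$ be any coverage function, and let $\mu$ be an unknown product or symmetric distribution. From exact examples $(S,c(S))$, one can compute in time $\mathrm{poly}(n,1/\epsilon,1/\delta)$ a function $h$ such that, with probability at least $1-\delta$,*
$$\mathsf P_{S\sim\mu}\big(|h(S)-c(S)|\le\epsilon\,c(S)\big)\ge1-\delta .$$

### 6.2 Influence and Choice

In the independent cascade model, a node stays inactive exactly when the seed set misses a random set of nodes (Kempe et al., 2003). The probability of this event is a function in $\mathcal F_n$. So Theorems 2 and 8 learn each activation probability in polynomial time from seed sets and final outcomes alone, without knowledge of the graph. For this kind of observation, Narasimhan et al. (2015) give polynomial sample bounds under any distribution, through a non-convex optimisation problem.

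A *random utility model* is an arbitrary distribution over rankings of $[n]$. A user who is shown a slate $S$ draws a ranking and selects its best item in $S$. Let $\pi_S$ be the law of the selected item. The class contains all mixed logit and probit models. Chierichetti et al. (2023) fit such a model on average over the $k$-slates in time $n^{O(k)}$, for constant $k$ and constant accuracy, given all the distributions $\pi_S$. Their algorithm is proper and agnostic. For predicting choices that do follow a random utility model, the exponent need not depend on the slate size.

**Corollary 13.** *Let slates follow a product or symmetric distribution, and suppose one choice from a random utility model is observed on each. In time $\mathrm{poly}(n,1/\epsilon)$, one can compute a predictor $\widehat\pi$ with $\mathsf E\,\mathrm{TV}(\pi_S,\widehat\pi_S)\le\epsilon$ on a fresh slate. For a known product distribution with mean slate size $\bar k\ge1$, it suffices to observe*
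$$\widetilde O\left(\frac{n^2\bar k^3}{\epsilon^4}+\frac{n\bar k^7}{\epsilon^8}\right)$$
*slates.*

Empty slates are counted as incurring no error.

## 7. Conclusion

We showed that coverage functions can be learned in fully polynomial time under every product distribution and every symmetric distribution. The argument uses sampled clique expansion without a planted partition or an eigen gap. For a positive mixture of tensor powers, the directions that are small in the collapsed graph can be discarded from the whole tensor. Three questions remain.

*(i) What is the best efficient rate for large samples?* The term $N^{-1/4}$ in (4) arises because merging two modes squares the dimension. We do not know whether it can be removed when $N\gg n^2$.

*(ii) Do nearly linearly many examples suffice for an efficient learner on sets of fixed size?* Theorem 8 establishes only a polynomial bound.

*(iii) Can the learner be proper?* A hypothesis that is itself a coverage function could be passed directly to algorithms for submodular optimisation.

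## Appendix A. Proofs of Technical Lemmas and Corollaries

### A.1 Proof of Lemma 1

The blocks are independent and $\mathsf E[y\mid X]=F(X)$. So for each of the $s(s-1)$ pairs $a\ne a'$,
$$\mathsf E[y\,\phi(B_a)\phi(B_{a'})^T]=\sum_T\rho_T\tau_T^{s-2}u_Tu_T^T .$$
This gives the formula. By Bessel's inequality, $\|u_T\|^2\le\mathsf{Var}(z_T(B))=\tau_T(1-\tau_T)$. The trace is thus at most $\sum_T\rho_T\,s\tau_T^{s-1}(1-\tau_T)$. This is at most one, since $s\tau^{s-1}(1-\tau)$ is a binomial probability. ∎

### A.2 Proof of Proposition 3

We use Assouad's method. Let $a=\lceil n/2\rceil$, and let $R$ be the smallest power of two with $R^2\ge3N/n$. Then $R<2\sqrt{3N/n}$, and the assumption on $N$ gives $a+2R\le n$.

Give probability $1/(2a)$ to each item $i\in[a]$, and probability $1/(4R)$ to each of $2R$ further items $j^+,j^-$ with $j\in[R]$. All other items have probability zero. Let $H$ be an $R\times R$ Hadamard matrix. For $\sigma\in\{\pm1\}^{a\times R}$ and $l\in[R]$, let $T_l$ consist of the items $i$ with $\sigma_{il}=-1$ and the items $j^\pm$ with $\pm H_{jl}=-1$. Define
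$$f_\sigma=\frac14\chi_\emptyset+\frac14\chi_{[n]}+\frac1{2R}\sum_{l=1}^R\chi_{T_l}.$$
Then
$$f_\sigma(\{i,j^+\})-f_\sigma(\{i,j^-\})=\frac1{4R}\sum_lH_{jl}(1+\sigma_{il}).$$
Given $h$, define a real matrix $\widehat\sigma$ by the same equations with $h$ in place of $f_\sigma$. Each set $\{i,j^\pm\}$ has probability at least $1/(32aR)$. Using $H^TH=RI$ and $e_1^2+e_2^2\ge(e_1-e_2)^2/2$, we get
$$\mathsf{Err}(f_\sigma,h)\ge\frac1{32aR}\cdot\frac1{32R}\|\widehat\sigma-\sigma\|_F^2 .$$

Flipping $\sigma_{il}$ changes $f_\sigma$ only on sets that contain $i$. On such sets the change is at most $1/(2R)$, and the values lie in $[\frac14,\frac34]$. The KL divergence between the two laws of the sample is therefore at most
$$\frac N{2a}\cdot\frac{(2R)^{-2}}{3/16}\le\frac{4N}{3nR^2}\le\frac49,$$
so their total variation distance is below $\frac12$. For uniformly random $\sigma$, each $\widehat\sigma_{il}$ thus fails to have the sign of $\sigma_{il}$ with probability at least $\frac14$. Hence $\mathsf E\|\widehat\sigma-\sigma\|_F^2\ge aR/4$, and the average error is at least $1/(4096R)\ge2^{-14}\sqrt{n/N}$. ∎

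### A.3 Proof of Lemma 4

We have
$$Q^{\otimes s}-P^{\otimes s}=\sum_{a=1}^sP^{\otimes(a-1)}\otimes(Q-P)\otimes Q^{\otimes(s-a)}.$$
The $a$th term is dominated by the projection that applies $Q-P$ in mode $a$ and the identity elsewhere. Since $G$ is symmetric, the left side of the lemma is at most
$$s\,\Big\|\sum_T\rho_T\,(Q-P)z_T\otimes z_T^{\otimes(s-1)}\Big\|^2 .$$
Discard the terms with $z_T=0$. In orthonormal coordinates, the sum is a matrix $M_1M_2^T$, where the columns of $M_1$ and $M_2$ are, respectively,
$$\sqrt{\rho_T}\,\|z_T\|^{s-1}(Q-P)z_T\qquad\text{and}\qquad\sqrt{\rho_T}\,(z_T/\|z_T\|)^{\otimes(s-1)}.$$
Now $\|M_1M_2^T\|_F\le\|M_1\|_2\|M_2\|_F\le\|M_1\|_2$, and $\|M_1\|_2^2$ is the maximum in the statement. ∎

### A.4 Proof of Lemma 5

Write $\phi_a=\phi(B_a)$ and $Z=\frac1{s-1}\sum_{a\ne a'}\phi_a\phi_{a'}^T$, so that $Y=yZ$. A term $\phi_a\phi_{a'}^T\phi_e\phi_{e'}^T$ of $Z^2$ has mean zero unless $\{e,e'\}=\{a,a'\}$. Its mean is $dI$ if $(e,e')=(a',a)$, and $I$ if $(e,e')=(a,a')$. Therefore
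$$\mathsf EY^2\preceq\mathsf EZ^2=\frac s{s-1}(d+1)I\preceq\sigma^2I,\qquad\sigma^2:=2(d+1).$$

Let $\overline Y$ be the clipped matrix. The scalar inequality $(|x|-\omega)_+\le x^2/(4\omega)$ gives $\pm(Y-\overline Y)\preceq Y^2/(4\omega)$. Hence $\|\mathsf E\overline Y-A\|_2\le\sigma^2/(4\omega)$. Also $\overline Y^2\preceq Y^2$ and $\|\overline Y-\mathsf E\overline Y\|_2\le2\omega$.

The matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1) states that independent, centred, symmetric $d\times d$ matrices $M_i$ with $\|M_i\|_2\le K$ satisfy
$$\mathsf E\Big\|\sum_iM_i\Big\|_2\le\sqrt{2\Big\|\sum_i\mathsf EM_i^2\Big\|_2\ln(2d)}+\frac K3\ln(2d).$$
Since $\omega=\sigma\sqrt{N'/\ln(2d)}$, we obtain
$$\mathsf E\|\widehat A-A\|_2\le\Big(\sqrt2+\frac23+\frac14\Big)\sigma\sqrt{\frac{\ln(2d)}{N'}}\le4\sqrt{\frac{(d+1)\ln(2d)}{N'}}.\qquad∎$$

### A.5 Proof of Lemma 6

At level $\ell$, let $Q_\ell$ and $P_\ell$ project onto the spans of $(1,\phi)$ and of $\psi$. Let $Q_L$ project onto the span of $\Psi$. Step 6 gives $Q_{\ell+1}=P_\ell\otimes P_\ell$, so the following sum telescopes:
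$$\|F-Q_LF\|^2=\|F-Q_0^{\otimes m}F\|^2+\sum_{\ell=0}^{L-1}\Delta_\ell,\qquad\Delta_\ell=\|Q_\ell^{\otimes s}F\|^2-\|P_\ell^{\otimes s}F\|^2,$$
where $s=m/2^\ell$.

If $d<r$, nothing is discarded and $\Delta_\ell=0$. Otherwise, the unit vectors in $\mathrm{range}(Q_\ell-P_\ell)$ are the functions $v^T\phi$ with $\|v\|=1$ and $W^Tv=0$. On blocks we have $\|z_T\|^2=\tau_T\le1$. So Lemmas 4 and 1, followed by Weyl's inequality, give
$$\Delta_\ell\le\max_vv^TAv\le\lambda_r(\widehat A)+\|\widehat A-A\|_2\le\frac1r+2\|\widehat A-A\|_2 .$$

Let $N_1=\lfloor N/(2L)\rfloor\ge N/(4L)$. In Step 7, each of at most $r^2$ coefficients of $Q_LF$ is estimated without bias and with variance at most $1/N_1$. Moreover, $\widehat F-Q_LF$ is orthogonal to $F-Q_LF$. Using Lemma 5, with $d+1\le r^2$ for $\ell\ge1$, we find that $\mathsf E\|F-\widehat F\|^2-\|F-Q_0^{\otimes m}F\|^2$ is at most
$$\frac Lr+8\sqrt{\frac{(n+1)\ln(2n)}{\lfloor N/2\rfloor}}+8Lr\sqrt{\frac{\ln(2r^2)}{N_1}}+\frac{r^2}{N_1}.$$
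The claim follows from $L\le\log_2N$ and $r=\lceil N^{1/4}\rceil$. ∎

### A.6 Proof of Lemma 7

By the triangle inequality, it suffices to treat $F=\chi_T^{\otimes m}$. Let $\tau=\prod_{i\in T}(1-q_i)=e^{-x}$. The coefficient $\langle\chi_T,\phi_i\rangle$ is $-\tau\sqrt{q_i/(1-q_i)}$ for $i\in T$, and zero otherwise. Since $q/(1-q)\ge-\ln(1-q)$,
$$\|Q_0\chi_T\|^2=\tau^2\Big(1+\sum_{i\in T}\frac{q_i}{1-q_i}\Big)\ge\tau^2(1+x).$$
We also have $\|\chi_T\|^2=\tau$ and $1-e^{-x}(1+x)\le x^2/2$. Hence
$$\|F-Q_0^{\otimes m}F\|^2=\tau^m-\|Q_0\chi_T\|^{2m}\le m\tau^{m-1}\big(\tau-\tau^2(1+x)\big)\le\frac{(mx)^2e^{-mx}}{2m}\le\frac1m.\qquad∎$$

### A.7 Proof of Lemma 9

(1) The number of uniform draws from $[n]$ needed to see $k$ distinct items has mean $\sum_{i=0}^{k-1}n/(n-i)\le n\kappa$. By Markov's inequality, it equals some integer $K\le2n\kappa$ with probability at least $1/(4n\kappa)$. Such a $K$ can be found by dynamic programming. Put $\alpha=2K/(bm)\le1$. The number of non-blank entries in $x$ is binomial with integer mean $K$, so $K$ is its mode. Thus
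$$\mathsf P(|J(x)|=k)\ge\frac1{4n\kappa\,(bm/2+1)}\ge\frac1{20(n\kappa)^2}\ge\frac1{20n^4}.$$

(2) If $\kappa\le1$, then $j^*\ge n\theta\kappa/2>m$, and the event is empty. Suppose $\kappa>1$. The number $Z=n-|J(x)|$ of missing items has mean
$$\overline Z=n(1-\alpha/n)^m\ge ne^{-2m/n}\ge ne^{-\theta\kappa/2}.$$
The event implies $Z<ne^{-\theta\kappa}\le(1-\zeta)\overline Z$, where $\zeta=1-e^{-\theta/2}$. The indicators of missing items are negatively associated, so the Chernoff bound applies (Dubhashi and Ranjan, 1998). It gives probability at most $e^{-\zeta^2\overline Z/2}$. Finally,
$$C_0\ln N<\ln\binom nk\le ne^{-\kappa}(1+\kappa)\le2ne^{-\kappa/2}\le2\overline Z,$$
and $\zeta^2C_0/4>2$.

(3) The function $u\mapsto(1-uk/n)^\theta-(1-uj/n)$ is concave on $[0,n/k]$. It vanishes at $u=0$, and it is non-positive at $u=1$ because $j\le j^*$. Hence it is non-positive on $[1,n/k]$. Since $t_0\le n-k$, we may take $u=n/(n-i)$ for each $0\le i<t_0$. This yields
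$$\gamma_j(t_0)=\prod_{i=0}^{t_0-1}\Big(1-\frac j{n-i}\Big)\ge\prod_{i=0}^{t_0-1}\Big(1-\frac k{n-i}\Big)^\theta=\gamma_k(t_0)^\theta\ge N^{-2\theta}.\qquad∎$$

### A.8 Proof of Lemma 10

By symmetry, the converted tuple $x$ has law $\nu^m$. Given $x$ with $|J(x)|=j\le k$, the set $S$ is a uniformly random $k$-superset of $J(x)$. For $|T|=t\le t_0$, counting supersets gives
$$\mathsf E[\chi_T(S)\mid x]=\chi_T(x)\frac{\gamma_k(t)}{\gamma_j(t)},\qquad\mathsf E_{T'}\chi_{T'}(x)=\chi_T(x)\frac{\gamma_j(t_0)}{\gamma_j(t)}. \tag{8}$$
So on $\{j\le k\}$, the sets with $|T|\le t_0$ contribute exactly $F'(x)$ to the conditional mean of the new label.

The remaining sets contribute a non-negative function with expectation at most $\sum_{|T|>t_0}\rho_T\gamma_k(|T|)\le N^{-2}$. The event $j>k$ has probability at most $N^{-2}$ by Lemma 9(2). The conditional mean is therefore within $2N^{-2}$ of $F'$ in $L^1(\nu^m)$. For Bernoulli labels, this $L^1$ distance equals the total variation distance. ∎

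### A.9 Proof of Lemma 11

Regard $F'$ as the kernel of an operator $\Sigma$ on $L^2(\nu^{m/2})$. For every $g\perp V$,
$$\sum_{|T|\le t_0}\rho_T\gamma_k(|T|)\,\mathsf E_{T'}\langle g,\chi_{T'}\rangle^2=\langle g,(\Sigma-P\Sigma P)g\rangle\le\eta\|g\|^2. \tag{9}$$

On tuples of length $m/2$, write $j=|J(x)|$ and $z_T=\chi_T\mathbb 1\{j\le j^*\}$. Fix $g\perp V'$ with $\|g\|\le1$. For $t\le t_0$, let $g_t$ equal $g\,\gamma_j(t)/\gamma_j(t_0)$ on $\{j\le j^*\}$, and zero elsewhere. This function has three properties:

- $g_t\perp V$, because multiplication by a function of $j$ maps $V$ into $V'$.
- $\|g_t\|\le N^{2\theta}$, by Lemma 9(3).
- $\langle g,z_T\rangle=\mathsf E_{T'}\langle g_t,\chi_{T'}\rangle$ whenever $|T|=t$, by (8).

Jensen's inequality and (9) therefore give
$$\gamma_k(t)\sum_{|T|=t}\rho_T\langle g,z_T\rangle^2\le N^{4\theta}\eta .$$

Let $\mathcal T=\{T:\gamma_k(|T|)\ge\xi\}$. All its members have size at most $t_0$. Summing over $t$, we get
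$$\sum_{T\in\mathcal T}\rho_T\langle g,z_T\rangle^2\le\frac{(n+1)N^{4\theta}\eta}{\xi}.$$
Apply Lemma 4 to $G=\sum_{T\in\mathcal T}\rho_Tz_T^{\otimes b}$, with the identity and the projection onto $V'$. Since $\|z_T\|\le1$, the squared distance from $G$ to $(V')^{\otimes b}$ is at most $b(n+1)N^{4\theta}\eta/\xi$.

Let $f_{\mathcal T}=\sum_{T\in\mathcal T}\rho_T\chi_T$. By Lemma 9(2), $G(x)=f_{\mathcal T}(J(x))$ outside an event of probability at most $bN^{-2}$. Conditioning on $|J(x)|=k$ multiplies squared norms by at most $20n^4$, and makes $J(x)$ a uniformly random $k$-set. On such a set, $\mathsf E(f-f_{\mathcal T})^2\le\mathsf E(f-f_{\mathcal T})\le\xi$. The triangle inequality completes the proof. ∎

### A.10 Proof of Corollary 12

Draw $M$ examples. Let $v_i$ be the least value of $c$ among those that contain $i$, with $v_i=\infty$ if there is none. Monotonicity gives $c(\{i\})\le v_i$. Put $v(S)=\max_{i\in S}v_i$, with $v(\emptyset)=0$.

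For a fresh $S$, exchangeability gives $\mathsf P(i\in S,\ c(S)<v_i)\le1/(M+1)$. Hence $v(S)\le c(S)$ except with probability $n/(M+1)$.

For each finite positive value $v$ among the $v_i$, let $I_v=\{i:v_i\le v\}$ and
$$f_v(S)=\chi_{[n]\setminus I_v}(S)\Big(1-\frac{c(S\cap I_v)}{nv}\Big).$$
Subadditivity gives $c(I_v)\le nv$, and $\chi_T\chi_U=\chi_{T\cup U}$ for all $T,U$. So $f_v\in\mathcal F_n$. Moreover, $f_v(S)$ can be computed from $(S,c(S))$. Learn each $f_v$ from fresh examples to expected error $\xi$, obtaining $h_v$.

Set $h(S)=nv(1-h_v(S))$ if $v=v(S)$ is finite and positive, and $h(S)=0$ otherwise. If $v(S)=0$, then $c(S)=0=h(S)$. If $0<v\le c(S)$ and $|h_v(S)-f_v(S)|\le\epsilon/n$, then $|h(S)-c(S)|\le\epsilon v\le\epsilon c(S)$.

The failure probability, over both the training data and $S$, is thus at most $n/(M+1)+n^3\xi/\epsilon^2$. Choose $M$ and $\xi$ so that this is at most $\delta^2$, and apply Markov's inequality. ∎

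### A.11 Proof of Corollary 13

For $i\in S$, we have $\pi_S(i)=\mathsf E\chi_T(S\setminus\{i\})$, where $T$ is the random set of items ranked above $i$. This is a function of the form (1) on the other $n-1$ items. Given $i\in S$, the law of $S\setminus\{i\}$ is again product or symmetric, and $\mathbb 1\{i\text{ is selected}\}$ is an unbiased label.

Learn this function from the slates that contain $i$, and clip the estimate to $[0,1]$. Let $e_i$ be its expected squared error, and let $p_i=\mathsf P(i\in S)$. Define $\widehat\pi_S$ by normalising the estimates for $i\in S$, using the uniform law if they all vanish. Normalisation at most doubles the $\ell_1$ error, so
$$\mathsf E\,\mathrm{TV}(\pi_S,\widehat\pi_S)\le\sum_ip_i\sqrt{e_i}.$$
Items with $p_i<\epsilon/(2n)$ contribute at most $\epsilon/2$. For the others, polynomially many slates give $e_i\le(\epsilon/2n)^2$ by Theorems 2 and 8.

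For a known product distribution, item $i$ appears in $\mathrm{Bin}(N,p_i)$ of the $N$ slates. Combining (4), (5) and Jensen's inequality gives
$$e_i=O\left(\sqrt{\frac{n\ln n}{Np_i}}+\frac{(\ln N)^2}{(Np_i)^{1/4}}\right),$$
where we use the trivial error bound of one if $i$ appears fewer than four times. By Hölder's inequality,
$$\sum_ip_i\sqrt{e_i}=O\left(\Big(\frac{n^2\bar k^3\ln n}{N}\Big)^{1/4}+\Big(\frac{n\bar k^7}{N}\Big)^{1/8}\ln N\right),$$
which gives the stated sample size. ∎

## References

A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan and T. Roughgarden. Sketching valuation functions. *SODA*, 2012.

M.-F. Balcan and N. Harvey. Learning submodular functions. *STOC*, 2011.

M. Cheraghchi, A. Klivans, P. Kothari and H. Lee. Submodular functions are noise stable. *SODA*, 2012.

F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi and A. Tomkins. Approximating a RUM from distributions on $k$-slates. *AISTATS*, 2023.

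I. Diakonikolas and D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669, 2024.

I. Diakonikolas, D. Kane, V. Kontonis and N. Zarifis. Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. *COLT*, 2020.

N. Du, Y. Liang, M.-F. Balcan and L. Song. Influence function learning in information diffusion networks. *ICML*, 2014.

D. Dubhashi and D. Ranjan. Balls and bins: A study in negative dependence. *Random Structures & Algorithms*, 13(2), 1998.

V. Feldman and P. Kothari. Learning coverage functions and private release of marginals. *COLT*, 2014.

D. Ghoshdastidar and A. Dukkipati. Uniform hypergraph partitioning: Provable tensor methods and sampling techniques. *Journal of Machine Learning Research*, 18, 2017.

L. Grasedyck. Hierarchical singular value decomposition of tensors. *SIAM Journal on Matrix Analysis and Applications*, 31(4), 2010.

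L. Györfi, M. Kohler, A. Krzyżak and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

D. Kempe, J. Kleinberg and É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.

A. Liu and J. Li. Clustering mixtures with almost optimal separation in polynomial time. *STOC*, 2022.

S. Minsker. Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. *Annals of Statistics*, 46(6A), 2018.

H. Narasimhan, D. Parkes and Y. Singer. Learnability of influence in networks. *NIPS*, 2015.

J. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8(1–2), 2015.

C. L. Yu and X. Xi. Tensor completion with nearly linear samples given weak side information. *Proceedings of the ACM on Measurement and Analysis of Computing Systems*, 6(2), 2022.
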